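# A Learnable Context-Free Language Whose Nonterminals Escape the Extended Regular Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa's learner for context-free grammars names each nonterminal by an expression over quotients of the target language, and requires only that the named sets form a sound pre-fixed point. I show that it would lose languages if nonterminals had to generate the named sets exactly. There is a bounded linear language that every instance of the learner identifies, although each context-free grammar for it has a nonterminal whose language cannot be obtained from unions of syntactic congruence classes by finitely many Boolean and regular operations. Pre-fixed points built with intersection alone, or with complement alone, already give rise to this obstruction. When they are built with regular operations alone, an equivalent exact grammar always exists.

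**Keywords:** Grammatical inference · Distributional learning · Context-free grammars · Syntactic congruence · Extended regular closure

## 1 Introduction

The subject of this paper is the connection between the nonterminals of a context-free grammar $G$ and the *quotients* $u\backslash L/v=\{\,x\mid uxv\in L\,\}$ of its language $L$. Write $L_G(A)$ for the set of terminal strings derived from $A$. This set is included in $u\backslash L/v$ whenever $S\Rightarrow_G^* uAv$. Kanazawa [4, Section 1] raises the question whether any further connection holds in general.

The question matters for learning from positive data and membership queries. The learner of [4], which continues [12,5,6,7], names its nonterminals by Boolean and regular expressions over quotients. It tests productions against the named sets, so a nonterminal of its final grammar generates a subset of the set it names. One would like equality, since the names would then describe the syntactic categories that have been learned. It is natural to hope that equality can be reached by changing the grammar and using richer expressions.

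We show that it cannot, even for a language that is learned with the smallest values of all parameters. Every grammar for our language has a nonterminal that compares $i$ with $j$ in strings $a^izb^j$, for some fixed $z$, although all these strings with $i,j\ge1$ are interchangeable in every context. As a result, its language is not a Boolean and regular combination of quotients. This remains true if the starting sets may be arbitrary infinite Boolean combinations of quotients. We also determine exactly which of the Boolean and regular operations cause the problem.

The closest earlier result is due to Kanazawa and Yoshinaka [5]. They separate Clark's strong finite context property [3], which demands equality, from its weaker variants. That separation concerns intersections of quotients, and leaves open whether the operations added in [6,7] restore equality. The language of [4, Example 6], taken from [7], has no description of the desired kind by finitely many quotients, but it is also beyond the learner's reach. As far as I know, no earlier example was both within its reach and without an exact extended regular description.

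Regular languages show what one might have hoped for, and they also supply the invariant behind our lower bound. We treat them first and turn to context-free languages in Section 3.

## 2 Regular Languages

On a regular target $L$, Algorithm 2 of [4] converges to a right-linear grammar $G$ for $L$ of the following kind. Its nonterminals are symbols $\langle u\rangle$ for finitely many strings $u$, with $\langle\varepsilon\rangle$ as the start symbol. Its productions are *all* those of the forms

$$
\langle u\rangle\to a\langle v\rangle\quad\text{with } a(v\backslash L)\subseteq u\backslash L,
\qquad\qquad
\langle u\rangle\to\varepsilon\quad\text{with } u\in L.
$$

Here $u\backslash L=\{\,x\mid ux\in L\,\}$ is a *left quotient*. Induction on derivations gives $L_G(\langle u\rangle)\subseteq u\backslash L$.

For the converse, let $x\in u\backslash L$. Since $G$ generates $ux$, there is a $v$ with $\langle\varepsilon\rangle\Rightarrow^* u\langle v\rangle$ and $\langle v\rangle\Rightarrow^*x$. The first derivation implies $v\backslash L\subseteq u\backslash L$. Every right-hand side for $\langle v\rangle$ is therefore also one for $\langle u\rangle$, and so $\langle u\rangle\Rightarrow^*x$.

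**Proposition 1.** *In the grammar to which Algorithm 2 of [4] converges on a regular language $L$, each nonterminal $\langle u\rangle$ generates exactly $u\backslash L$.*

We next define the class of descriptions that our lower bound will exclude. For any $L\subseteq\Sigma^*$, write $x\equiv_Ly$ if $x$ and $y$ belong to the same quotients of $L$. This is the *syntactic congruence* of $L$. Call a set *distributional* if it is a union of classes of $\equiv_L$. Equivalently, it is obtained from quotients by complement and possibly infinite unions and intersections. It need not be decidable.

Let $\mathcal D(L)$ be the least class that contains the distributional sets and the regular languages, and is closed under

- union, intersection and complement,
- concatenation and Kleene star,
- the maps $X\mapsto J\backslash X=\bigcup_{y\in J}y\backslash X$ and $X\mapsto X/J=\bigcup_{y\in J}X/y$, for arbitrary $J\subseteq\Sigma^*$.

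We bound this class by adapting Brzozowski's argument that a regular expression has finitely many left quotients [2]. Fix a nonempty string $w$, and let $\mathcal F_w$ consist of the sets $X$ for which $\{\,x\backslash X\mid x\in\Sigma^*w\,\}$ is finite. Assuming that $L\cap\Sigma^*w\Sigma^*$ is regular, we show that $\mathcal D(L)\subseteq\mathcal F_w$.

On $\Sigma^*w$, the relation $\equiv_L$ coincides with the syntactic congruence of $L\cap\Sigma^*w\Sigma^*$, so it has finitely many classes there. If $X$ is distributional, then $x\equiv_Ly$ implies $x\backslash X=y\backslash X$. Thus $\mathcal F_w$ contains the distributional sets. It also contains the regular languages, and it is closed under Boolean operations because these commute with left quotient by a string.

If $X\in\mathcal F_w$, there are still only finitely many sets $y\backslash X$ when $y$ ranges over the *suffixes* of strings in $\Sigma^*w$. Indeed, such a $y$ either belongs to $\Sigma^*w$ or is a suffix of $w$. Now let $X,Y\in\mathcal F_w$. For $x\in\Sigma^*w$ we have

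$$
\begin{aligned}
x\backslash(XY)&=(x\backslash X)Y\cup\bigcup\{\,y\backslash Y\mid x=x'y,\ x'\in X\,\},\\
x\backslash X^*&=\bigcup\{\,(y\backslash X)X^*\mid x=x'y,\ x'\in X^*,\ y\ne\varepsilon\,\},\\
x\backslash(J\backslash X)&=\bigcup\{\,yx\backslash X\mid y\in J\,\},\\
x\backslash(X/J)&=(x\backslash X)/J.
\end{aligned}
$$

Each right-hand side is a union of members of a finite family that does not depend on $x$. This proves the remaining closure properties.

**Lemma 2.** *Let $w\neq\varepsilon$, and suppose that $L\cap\Sigma^*w\Sigma^*$ is regular. Then each $X\in\mathcal D(L)$ has only finitely many left quotients by strings ending in $w$.*

## 3 Context-Free Languages

We use the terminology of [4]. Let $G$ have nonterminal set $N$ and start symbol $S$. Given a tuple $X=(X_B)_{B\in N}$ of languages and a string or set of strings $R$ over $N\cup\Sigma$, write $R[X]$ for the language obtained by substituting $X_B$ for each $B$.

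The tuple $X$ is a *pre-fixed point* if $\gamma[X]\subseteq X_B$ for every production $B\to\gamma$. It is a *sound* pre-fixed point, or SPP, if in addition $X_S=L(G)$. The tuple $(L_G(B))_{B\in N}$ is an SPP and is included componentwise in every pre-fixed point.

For a set $\Gamma$ of operations, $G$ has the *$\Gamma$-closure property* if some SPP has all its components in the closure under $\Gamma$ of the quotients of $L(G)$. We say that $G$ has the *exact* $\Gamma$-closure property if $(L_G(B))_{B\in N}$ itself is such an SPP.

The *regular operations* are union, concatenation, star, and the constants $\varnothing$, $\{\varepsilon\}$ and $\{a\}$ for $a\in\Sigma$. Adding intersection and complement gives the *extended regular* operations. The extended regular closure of the quotients of $L$ is included in $\mathcal D(L)$.

Algorithm 3 of [4] takes as parameters positive integers $r,s,k$ and a set $\Gamma$ of extended regular operations containing intersection. The integers bound, respectively, the number of nonterminals in a right-hand side, the length of its terminal blocks, and the number of operations in a name. We need the following special case of [4, Theorem 8] and its proof.

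$(*)$ Suppose that each right-hand side of $G$ has at most one nonterminal and no two adjacent terminals. Suppose also that $G$ has an SPP in which each component is a nonempty quotient of $L(G)$ or an intersection of two such quotients. Then Algorithm 3 identifies $L(G)$ in the limit for every choice of $\Gamma,r,s,k$.

### 3.1 Examples

Put $\Phi=a^*d^*e^*f^*b^*c^*$. We write its members as

$$
a^i\,d^p e^q f^t\,b^j c^n
$$

and call $d^pe^qf^t$ the *middle*. Let $L_0$ consist of the strings in $\Phi$ that satisfy at least one of the following conditions:¹

$$
\text{(I)}\ \ i=j\text{ and }p=q,\qquad
\text{(II)}\ \ i\le n\text{ and }p=q,\qquad
\text{(III)}\ \ i\ge n\text{ and }p\ge t.
$$

Call a middle *inert* if $p=q\ge t$. Every string of $\Phi$ with an inert middle belongs to $L_0$, by (II) or (III).

> ¹ The use of opposite inequalities, so that the context decides which of two conditions is imposed on a substring, comes from [5]. The use of an inequality to hide an equality appears in the example from [7] mentioned in Section 1.

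**Example 3.** Take the productions

$$
\begin{aligned}
S&\to T\mid M, & T&\to Tc\mid T', & T'&\to aT'b\mid D,\\
M&\to aMc\mid U\mid V, & U&\to Uc\mid U', & U'&\to U'b\mid D,\\
V&\to aV\mid Vb\mid E, & W&\to aWb\mid F, & Y&\to aY\mid U,\\
Z&\to Zc\mid V\mid W, & D&\to Df\mid D', & D'&\to dD'e\mid\varepsilon,\\
E&\to dEf\mid dE\mid H, & F&\to dFf\mid Ff\mid Hf, & H&\to He\mid\varepsilon.
\end{aligned}
$$

Call the nonterminals other than $S,T,T'$ *marked*. For each marked $B$, add a new terminal $\#_B$ and the production $S\to B\,\#_B$. Let $G_1$ be the resulting grammar and $L_1$ its language.

Within the examples, a nonterminal also stands for the set it generates. The sets $D$, $E$ and $F$ consist of the middles with $p=q$, with $p\ge t$, and with $p<t$, respectively. So $E$ and $F$ partition the middles, and $D\cap E$ is the set of inert ones. Further,

$$
\begin{gathered}
U=Db^*c^*,\qquad V=a^*Eb^*,\qquad W=\bigcup_{i\ge0}a^iFb^i,\\
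Y=a^*Db^*c^*,\qquad Z=(V\cup W)c^*.
\end{gathered}
$$

The set $T$ is defined by (I), and $M$ by the disjunction of (II) and (III). Hence

$$
L_1=L_0\cup\bigcup_{B\text{ marked}}B\,\#_B .
$$

This language is linear. It is also bounded, being a subset of $a_1^*\cdots a_m^*$ for an enumeration $a_1,\dots,a_m$ of its alphabet.

Define $X_S=L_1$, and $X_B=L_1/\#_B=B$ for marked $B$. For the two remaining nonterminals, put

$$
X_T=(L_1/\#_Y)\cap(L_1/\#_Z),\qquad
X_{T'}=(a\backslash L_1/b\#_Y)\cap(a\backslash L_1/b\#_Z).
$$

Then

$$
X_T=Y\cap Z=\{\,a^izb^jc^n\mid z\in D,\text{ and } z\in E\text{ or }i=j\,\},\tag{1}
$$

and $X_{T'}=a\backslash X_T/b$ is the part of this set with $n=0$. The productions that mention $T$ or $T'$ require

$$
X_T\subseteq L_1,\qquad X_Tc\cup X_{T'}\subseteq X_T,\qquad aX_{T'}b\cup D\subseteq X_{T'}.
$$

The first inclusion holds because a member of $X_T$ satisfies (I) or has an inert middle. The other two are immediate from (1). All other productions mention only nonterminals that have been assigned the sets they generate. So $X$ is an SPP, and by $(*)$ every instance of Algorithm 3 identifies $L_1$.

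Now let $z$ be inert, and consider strings containing $azb$. Among these, each of $L_0,M,Y,Z$ contains exactly the members of $a^+zb^+c^*$, and $V$ contains exactly those of $a^+zb^+$. The set $W$ contains none, since $z\notin F$. The other marked nonterminals never produce an $a$. Therefore

$$
L_1\cap\Sigma^*azb\,\Sigma^*
=a^+zb^+\bigl(\#_V\cup c^*(\varepsilon\cup\#_M\cup\#_Y\cup\#_Z)\bigr).\tag{2}
$$

This set is regular. Equation (2) also shows that $a^+zb^+$ lies within a single class of $\equiv_{L_1}$.

**Example 4.** Complement can take the place of intersection. We enlarge $G_1$ by a nonterminal $C$ generating $\Sigma'^*-X_T$, where $X_T$ is the set (1) and $\Sigma'$ is the final, enlarged alphabet. This complement is the union of

$$
\Sigma'^*-\Phi,\qquad
\{\,x\in\Phi\mid p\ne q\,\},\qquad
\{\,x\in\Phi\mid p<t\text{ and }i\ne j\,\}.
$$

For the first set, use a right-linear grammar. The number of its nonterminals can be chosen independently of $\Sigma'$. For each of the other two, use a linear grammar that produces the letters $a,b,c$ first and the middle afterwards. Each nonterminal of these two grammars generates either only strings over $\{d,e,f\}$, or only strings of $\Phi$ whose middles are not inert.

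For every new nonterminal $B$, including $C$, add a terminal $\#_B$ and the production $S\to B\,\#_B$. This fixes $\Sigma'$. Call the grammar $G_2$ and its language $L_2$.

Assign $L_2$ to $S$, keep the sets $X_T$ and $X_{T'}$ of Example 3, and assign $B=L_2/\#_B$ to every other nonterminal $B$. The same inclusions as before show that this is an SPP. Since

$$
X_T=\overline{L_2/\#_C},\qquad X_{T'}=\overline{a\backslash L_2/b\#_C},
$$

the grammar $G_2$ has the $\Gamma$-closure property with complement as the only member of $\Gamma$.

All added strings end in a marker, so $L_2\cap\Phi=L_0$. For inert $z$, the language of each new nonterminal has a regular intersection with $\Sigma'^*azb\,\Sigma'^*$. Together with (2), this shows that $L_2\cap\Sigma'^*azb\,\Sigma'^*$ is regular.

### 3.2 Lower Bound

The nonterminal $T'$ of $G_1$ matches $a$'s with $b$'s even around an inert middle, where the language does not require it. We prove that every grammar must do something similar. Let $G$ be any context-free grammar whose language $L$ satisfies $L\cap\Phi=L_0$.

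We use Ogden's lemma [9] in the following form.

$(\dagger)$ Let $K\subseteq a_1^*\cdots a_m^*$ be context-free, with $a_1,\dots,a_m$ distinct letters. There is a constant $\nu$ with the following property. If a letter occurs at least $\nu$ times in $x\in K$, one can choose a positive increment for its exponent, and for at most one other exponent, so that adding $h$ times these increments gives a member of $K$ for every $h\ge0$.

To obtain this form, distinguish the occurrences of the chosen letter in Ogden's lemma. Each of the two pumped factors is a power of one letter, since otherwise pumping would leave $a_1^*\cdots a_m^*$.

*Step 1. A nonterminal that matches $a$'s with $b$'s.* For $p\ge1$, let

$$
z_p=d^pe^pf^{p+1},\qquad R_p=a^{p+1}a^*z_pb^*c^p.
$$

Conditions (II) and (III) fail throughout $R_p$, so

$$
L\cap R_p=\{\,a^iz_pb^ic^p\mid i>p\,\}.
$$

Form the product of $G$ with a finite automaton for $R_p$ [1]. Its language is infinite, so it has a useful recursive nonterminal whose recursion produces a terminal. Erasing the states gives derivations

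$$
S\Rightarrow_G^*uA_pv,\qquad A_p\Rightarrow_G^*\alpha A_p\beta,\qquad A_p\Rightarrow_G^*y
$$

with $\alpha\beta\ne\varepsilon$ and $u\alpha^hy\beta^hv\in L\cap R_p$ for all $h\ge0$.

The numbers of $c,d,e,f$ are fixed in $R_p$. Hence $\alpha\beta$ consists of $a$'s and $b$'s, in equal numbers. These two letters are never adjacent in $R_p$, so $\alpha=a^g$ and $\beta=b^g$ for some $g\ge1$. It follows that

$$
u\in a^*,\qquad y\in a^*z_pb^*,\qquad v\in b^*c^p.
$$

Choose a nonterminal $A$ that equals $A_p$ for infinitely many $p$, and fix $g\geq1$ with

$$
A\Rightarrow_G^*a^gAb^g.\tag{3}
$$

*Step 2. Its contexts.* The set

$$
K_0=\{\,a^ib^jc^n\mid S\Rightarrow_G^*a^iAb^jc^n\,\}
$$

is context-free, since it arises from the sentential forms of $G$ by intersecting with a regular set and erasing $A$. By the choice of $A$, the exponent $n$ is unbounded on $K_0$.

Fix one string $a^{i'}z_pb^{j'}\in L_G(A)$. For any $a^ib^jc^n\in K_0$ and any $h\ge0$, (3) gives

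$$
a^{i+hg+i'}z_p\,b^{j'+hg+j}c^n\in L.
$$

For large $h$, only (I) can hold of this string. So $i-j=j'-i'$, and the difference $i-j$ is constant on $K_0$.

Apply $(\dagger)$ to $K_0$ and the letter $c$. At most one of $i,j$ can increase along with $n$. Their difference is constant, so neither does. We obtain $i_0,j_0$ such that

$$
S\Rightarrow_G^*a^{i_0}Ab^{j_0}c^n\quad\text{for infinitely many }n.\tag{4}
$$

Let $n_0$ be the least such $n$, and put

$$
\delta=i_0-j_0,\qquad K=L_G(A)\cap a^*d^*e^*f^*b^*.
$$

Every string $a^id^pe^qf^tb^j\in K$ has the following two properties.

(a) $p=q$.

(b) If $i>n_0$ and $p<t$, then $j=i+\delta$.

For (a), insert the string in a context (4) with $n>i_0+i$. Then (III) fails, and each of (I) and (II) requires $p=q$. For (b), use the context with $n=n_0$. Then (II) and (III) fail, and (I) gives $i_0+i=j+j_0$.

*Step 3. It generates an inert middle.* Let $\nu$ be the constant of $(\dagger)$ for $K$. Choose $p\ge\nu$ with $A_p=A$, and a string of $K$ with middle $z_p$. Apply $(\dagger)$ to the letter $d$ in this string. By (a), the exponent of $e$ must increase by the same amount, and so no other exponent changes. Thus $K$ contains a string with middle

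$$
z=d^{p'}e^{p'}f^{p+1},\qquad p'\ge p+1.
$$

This middle is inert. By (3), $K$ contains strings $a^izb^j$ with $i$ arbitrarily large.

*Step 4. It still counts around that middle.* Let $a^izb^j$ be any string of $K$ with $i>n_0$. Apply $(\dagger)$ to the letter $f$, which occurs $p+1\ge\nu$ times. The exponents of $d$ and $e$ cannot both increase along with that of $f$, so by (a) neither does. Hence there are $\lambda,\mu\ge0$ and $\tau\ge1$ such that

$$
a^{i+h\lambda}\,d^{p'}e^{p'}f^{p+1+h\tau}\,b^{j+h\mu}\in K
\qquad\text{for all }h\ge0.
$$

For all sufficiently large $h$, property (b) gives $j+h\mu=i+h\lambda+\delta$. Both sides are affine in $h$, so they also agree at $h=0$. That is, $j=i+\delta$.

**Lemma 5.** *Let $G$ be a context-free grammar with $L(G)\cap\Phi=L_0$. There are a nonterminal $A$, an inert middle $z$, and integers $n_0,\delta$ such that*

1. *$a^izb^{i+\delta}\in L_G(A)$ for infinitely many $i$;*
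2. *if $a^izb^j\in L_G(A)$ and $i>n_0$, then $j=i+\delta$.*

For all sufficiently large $i$ as in part 1, we have

$$
\bigl(a^izb\backslash L_G(A)\bigr)\cap b^*=\{b^{i+\delta-1}\}.
$$

So $L_G(A)$ has infinitely many left quotients by strings ending in $azb$. When $L$ is $L_1$ or $L_2$, Examples 3 and 4 show that the hypothesis of Lemma 2 holds with $w=azb$. Consequently $L_G(A)\notin\mathcal D(L)$.

**Theorem 6.** *The bounded linear language $L_1$ has a grammar with the intersection closure property, and Algorithm 3 of [4] identifies it for every choice of its parameters. Nevertheless, every context-free grammar $G$ for $L_1$ has a nonterminal $A$ with $L_G(A)\notin\mathcal D(L_1)$. In particular, $L_1$ has no grammar with the exact extended regular closure property.*

*Likewise, $L_2$ has a grammar with the closure property for complement alone, but every context-free grammar for $L_2$ has a nonterminal whose language is outside $\mathcal D(L_2)$.*

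Thus each of the three language classes of [4] shrinks if exactness is required. Even the exact version of the largest class fails to include the original version of the smallest.²

> ² Some limit on the operations in $\mathcal D(L)$ is unavoidable. A finite-state transduction can replace the middles in the quotient $W$ by arbitrary middles. Intersecting the result with $Y$ gives $T'$.

### 3.3 When Exactness Can Be Restored

The examples use intersection and complement. We now show that without these two operations, a grammar can always be enlarged until its nonterminals generate their assigned sets.

Let $G$ generate $L$, and put $\Lambda=(L_G(B))_{B\in N}$. We first construct, for every $(u,v)$, a regular set $R_{u,v}\subseteq(N\cup\Sigma)^*$ such that

$$
R_{u,v}[\Lambda]=u\backslash L/v,
\qquad
S\Rightarrow_G^*u\gamma v\ \text{ for all }\gamma\in R_{u,v}.\tag{5}
$$

The construction uses the familiar idea of following left corners [11].

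Start with $R_{\varepsilon,\varepsilon}=\{S\}$. To pass from $(u,v)$ to $(ua,v)$, let $N_\varepsilon$ be the set of nonterminals that derive $\varepsilon$. Let $(Q_\xi)_{\xi\in N\cup\Sigma}$ be the least tuple of subsets of $(N\cup\Sigma)^*$ such that $\varepsilon\in Q_a$ and

$$
Q_\xi\,\beta\subseteq Q_B
\quad\text{for every production }B\to\alpha\xi\beta\text{ with }\alpha\in N_\varepsilon^*.
$$

These conditions form a left-linear system, so each $Q_\xi$ is regular. Induction shows that $\xi\Rightarrow_G^*a\gamma$ for all $\gamma\in Q_\xi$. Conversely, if $\xi\Rightarrow_G^*ax$ with $x\in\Sigma^*$, then following the path to the first terminal of the derivation tree gives $x\in Q_\xi[\Lambda]$. Therefore the regular set

$$
R_{ua,v}=\bigcup_{\xi\in N\cup\Sigma}Q_\xi\,
\{\,\beta\mid\alpha\xi\beta\in R_{u,v}\text{ for some }\alpha\in N_\varepsilon^*\,\}
$$

satisfies (5). The passage from $(u,v)$ to $(u,av)$ is symmetric.

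Let $X$ be any SPP of $G$. The second part of (5) gives $u\,R_{u,v}[X]\,v\subseteq X_S=L$. Since $X$ includes $\Lambda$, the first part then gives

$$
R_{u,v}[X]=R_{u,v}[\Lambda]=u\backslash L/v.
$$

Suppose now that each $X_B$ is built from quotients by regular operations. In an expression for $X_B$, replace each quotient $u\backslash L/v$ by a regular expression for $R_{u,v}$. Substitution commutes with regular operations, so the result is a regular expression $\rho_B$ over $N\cup\Sigma$ with

$$
\rho_B[\Lambda]=\rho_B[X]=X_B.\tag{6}
$$

Enlarge $G$ to a grammar $G'$ by adding a nonterminal $\langle\rho\rangle$ for each subexpression $\rho$ of the $\rho_B$, with the productions

$$
\begin{gathered}
B\to\langle\rho_B\rangle,\qquad
\langle\xi\rangle\to\xi\quad(\xi\in N\cup\Sigma\cup\{\varepsilon\}),\\
\langle\rho\cup\rho'\rangle\to\langle\rho\rangle\mid\langle\rho'\rangle,\qquad
\langle\rho\rho'\rangle\to\langle\rho\rangle\langle\rho'\rangle,\qquad
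\langle\rho^*\rangle\to\varepsilon\mid\langle\rho\rangle\langle\rho^*\rangle.
\end{gathered}
$$

Put $\Lambda'=(L_{G'}(B))_{B\in N}$. Induction on $\rho$ gives $L_{G'}(\langle\rho\rangle)=\rho[\Lambda']$.

By (6), assigning $X_B$ to $B$ and $\rho[X]$ to $\langle\rho\rangle$ defines a pre-fixed point of $G'$. Hence $L_{G'}(B)\subseteq X_B$. In the other direction, $G'$ retains all productions of $G$, so

$$
L_{G'}(B)\supseteq\rho_B[\Lambda']\supseteq\rho_B[\Lambda]=X_B.
$$

Thus $\Lambda'=X$, and in particular $L(G')=L$. Each new nonterminal generates a set $\rho[X]$, which is again built from quotients by regular operations.

**Theorem 7.** *Let $\Gamma$ be the set of regular operations. Every context-free grammar with the $\Gamma$-closure property has an equivalent context-free grammar with the exact $\Gamma$-closure property.*

This covers SPPs whose components are single quotients. So the intersections of two quotients in Example 3 are as small as possible.

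We can now classify all sets of extended regular operations. In the next statement, Theorem 7 gives (i) $\Rightarrow$ (ii), the definition of $\mathcal D(L)$ gives (ii) $\Rightarrow$ (iii), and Theorem 6 gives (iii) $\Rightarrow$ (i).

**Theorem 8.** *For a set $\Gamma$ of extended regular operations, the following are equivalent, where languages range over all finite alphabets.*

*(i) $\Gamma$ contains neither intersection nor complement.*

*(ii) Every language that has a grammar with the $\Gamma$-closure property has one with the exact extended regular closure property.*

*(iii) Every language $L$ that has a grammar with the $\Gamma$-closure property has one whose nonterminals all generate members of $\mathcal D(L)$.*

Finally, once intersection is present, one cannot even decide for which targets exactness is attainable. Let the homomorphisms $g_1,g_2$ be an instance of Post's correspondence problem [10]. Over an alphabet $\Delta$ of new letters, including a separator $\diamond$, put

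$$
J_m=\{\,x\diamond g_m(x)^{\mathrm R}\mid x\ne\varepsilon\,\}\qquad(m=1,2),
$$

where $\mathrm R$ denotes reversal. The standard constructions give linear grammars for $J_1$, $J_2$ and $\Delta^*-J_2$. It is undecidable whether $J_1\cap J_2$ is empty.

Modify Example 3 by taking the middles to be the strings $d^p\sigma e^qf^t$ with $\sigma\in\Delta^*$. Let $D$ consist of those with $p=q$ and $\sigma\in J_1$. Let $E$ consist of those with $p\ge t$ and $\sigma\in J_2$. Let $F$ consist of the middles outside $E$. Replace the productions for $D,D',E,F,H$ by linear grammars for these three sets, and mark all nonterminals other than $S,T,T'$. Equation (1) and the verification of the SPP still hold, since $E$ and $F$ still partition the middles.

*Case 1.* $J_1\cap J_2=\varnothing$. Then $D\cap E=\varnothing$, so (1) gives $X_T=T$ and $X_{T'}=T'$. The grammar itself has the exact intersection closure property.

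*Case 2.* Some $\sigma$ belongs to $J_1\cap J_2$. For this $\sigma$, membership of $a^id^p\sigma e^qf^tb^jc^n$ is governed by (I)–(III). Equation (2) and the proof of Lemma 5 apply with $\sigma$ inserted in every middle. In Steps 3 and 4, erase this fixed string before applying $(\dagger)$ and reinsert it afterwards. By Lemma 2, the language has no grammar with the exact extended regular closure property.

**Theorem 9.** *Let $\Gamma$ be a set of extended regular operations containing intersection. Given a linear grammar, together with expressions for an SPP whose components are intersections of at most two quotients, it is undecidable whether its language has a context-free grammar with the exact $\Gamma$-closure property.*³

> ³ The alphabet is part of the input. For related decision problems about grammars in which each nonterminal generates mutually congruent strings, see Kanazawa and Kappé [8].
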